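\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE LAW OF THE ITERATED LOGARITHM\\[2mm]
WITH THE SUPREMUM INSIDE A MIXED LEBESGUE NORM:\\[2mm]
A CRITERION AND EXACT EXPONENTIAL TAILS}

\vspace{4mm}
{\sc Abstract.}
\end{center}

Let $S_n(x)$ be the partial sums of i.i.d.\ real random fields, and let $M(x)$ be the supremum over $n$ of $|S_n(x)|$ under the norming of the Law of the Iterated Logarithm (LIL). We find a necessary and sufficient condition, in terms of the law of one summand, for $M$ to belong almost surely to a mixed Lebesgue space with exponents $p_1,\ldots,p_l\in[1,\infty)$. It contains one moment condition for each place at which the probability space can be inserted in the order of integration, and one entropy condition for each exponent equal to $2$.

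Suppose that all factors of the space are infinite-dimensional. Then the two classical moment conditions suffice for every centered field exactly when no exponent equals $2$ and the exponents below $2$ are integrated first.

In such spaces we also find the best possible order of the exponent in the tail bound for $\|M\|$, over the fields which satisfy the criterion and whose norm has a tail at most $\exp(-cu^\beta\log^\gamma u)$. For a subgaussian norm and $q=\min p_k<2$ this order is $u^2(\log u)^{1-2/q}\log\log u$.

\section{Notation. Statement of the problem.}

{\bf 1.} Let $(X_k,\mu_k)$, $k=1,\ldots,l$, be non-trivial separable $\sigma$-finite measure spaces, and let $1\le p_k<\infty$. We write $|f|_{p_k}$ for the $L_{p_k}(\mu_k)$ norm in the variable $x_k$, and $|\zeta|_{r,\Omega}=(\E|\zeta|^r)^{1/r}$. The norm $\|f\|$ of the mixed space $L_{\vec p}$ of Benedek and Panzone \cite{BP} is obtained by applying $|\cdot|_{p_1},\ldots,|\cdot|_{p_l}$ in this order.

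For $0\le k\le l$, let $|\cdot|_{\le k}$ denote the first $k$ of these operations and $|\cdot|_{>k}$ the remaining ones. An empty list of operations means the absolute value. Thus $|f|_{\le k}$ is a function of $x_{k+1},\ldots,x_l$, and $\|f\|=\big|\,|f|_{\le k}\big|_{>k}$.

{\bf 2.} Let $\xi=\xi(x,\omega)$ be a jointly measurable real field with $\|\xi\|<\infty$ a.s. We call it centered if $\E\xi(x)=0$ for almost every $x$. Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, and $S_n=\xi_1+\cdots+\xi_n$. Put
\[
\lambda(t)=\log\log\big((t\vee1)+e^e-1\big),\qquad a(t)=\sqrt{t\lambda(t)},\qquad a_n=a(n).
\]

Ostrovsky and Sirota \cite{OS} study the probability
\[
Q(u)=\P\big(\sup_n\|S_n\|/a_n>u\big)
\]
and its analogues for larger normings. They regard $\omega$ as one more variable of the mixed norm and move it inside by Minkowski's inequality. The index $n$ is also such a variable, with exponent $\infty$, but in $Q(u)$ it stays outside. Moving it inside leads to
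\[
M(x)=\sup_n\frac{|S_n(x)|}{a_n},\qquad Q^*(u)=\P(\|M\|>u)\ \ge\ Q(u). \tag{1.1}
\]
We say that $\xi$ satisfies the {\it order LIL} if $\|M\|<\infty$ a.s. In that case one random function from $L_{\vec p}$ dominates all the normed sums.

{\bf We ask which fields satisfy the order LIL in $L_{\vec p}$, how the answer depends on the order of the exponents, and how fast $Q^*(u)$ decreases.}

{\bf 3.} The LIL in norm was characterized in every separable Banach space by Ledoux and Talagrand \cite{LT88}. The order LIL in Banach lattices was studied by Matsak \cite{M1,M2,M3} and by Matsak and Plichko \cite{MP}. The closest work is \cite{M3}, which gives criteria for lattices of type $L_p$. We could not consult its full text, so we claim no priority for the qualitative criterion when $l=1$, although we have not seen our condition (3.1) for $p=2$ elsewhere. We know of no earlier criterion for general $\vec p$, and of no earlier sharp bounds for $Q^*$.

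Two other antecedents should be named. For real centered summands, Siegmund \cite{Si} showed that $\E M^2<\infty$ exactly when $\E\,\xi^2\log_+|\xi|/\lambda(|\xi|)<\infty$. Our entropy functional is a relative form of this expression. Gin\'e and Zinn \cite{GZ} showed that the criterion for the central limit theorem in $L_p$ fails in iterated spaces such as $\ell_2(\ell_r)$, $r>2$. Example 3.2 is in the same spirit.

{\bf 4.} The letters $c,C$ denote positive constants, and $\asymp$ means two-sided comparison. In Sections 2 and 3 the constants depend only on the exponents.

Let $\Phi$ be the inverse function of $a$. Then $\Phi(t)\asymp t^2/\lambda(t)$ and $\Phi(t)\le t^2$. The ratio $\Phi(t)/t$ is non-decreasing and $\Phi(t)/t^2$ is non-increasing. Also
\[
\Phi(t)-1\le\#\{n:a_n<t\}\le\Phi(t). \tag{1.2}
\]
For a random variable $\zeta$, put
\[
|\zeta|_\Phi=\inf\{t>0:\ \E\Phi(|\zeta|/t)\le1\}.
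\]
If this number $t$ is finite and positive, then $\E\Phi(|\zeta|/t)=1$.

For $d\ge1$ and $r\ge0$, let $\Sigma_p(d,r)=\sum_{n:\,d\le a_n<r}a_n^{-p}$. Regular variation of $a$ gives
\[
r^p\Sigma_p(d,r)\le C\Phi(r)\quad(p<2),\qquad
d^p\Sigma_p(d,r)\le C\Phi(d)\quad(p>2). \tag{1.3}
\]
For $p=2$ we have
\[
r^2\Sigma_2(d,r)+\Phi(r)\asymp\frac{r^2\log_+(r/d)}{\lambda(r)}+\Phi(r). \tag{1.4}
\]
To see this, let $r>d$, $y=\Phi(d)$ and $z=\Phi(r)$. Then $r/d\le z/y\le(r/d)^2$, $\lambda(z)\asymp\lambda(r)$, and $\Sigma_2=\sum_{y\le n<z}1/(n\lambda(n))$. This sum is at least $(\log(z/y)-1)/\lambda(z)$. It is at most $C(1+\log(z/y))/\lambda(z)$: if $y\ge\sqrt z$, use $\lambda(n)\asymp\lambda(z)$, and otherwise extend the sum to all $n<z$.

{\bf 5.} We shall use the following known results. All Banach spaces are separable.

(I) {\it Hoffmann-J{\o}rgensen's inequality} \cite[Proposition 6.8]{LT}. Let $Y_n$ be independent vectors of norm at most $b$, let $Z=\sup_N\|Y_1+\cdots+Y_N\|$, and let $r\ge1$. If $\P(Z>z)\le(2\cdot4^r)^{-1}$, then $\E Z^r\le2\cdot4^r(z^r+b^r)$. In particular, $|Z|_{r,\Omega}\le C_r(\E Z+b)$.

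(II) {\it The real case} \cite{HW,St,Pi}. For real i.i.d.\ summands, $M<\infty$ a.s.\ if and only if $\E\xi=0$ and $\sigma^2=\E\xi^2<\infty$. In that case $\limsup_n(\pm S_n/a_n)=\sqrt2\,\sigma$ a.s., and $\E M\le C\sigma$.

(III) {\it The LIL in norm} \cite{LT88}. For a bounded centered vector, $\sup_n\|S_n\|/a_n<\infty$ a.s.\ whenever $S_n/a_n$ is bounded in probability.

(IV) {\it Talagrand's inequality}, in the form which follows from \cite{KR}. Let $Y$ be a finite sum of independent centered vectors of norm at most $b$. Suppose that $|F(Y)|_{2,\Omega}\le v$ for every functional $F$ of norm at most one. Then, for $T>0$,
\[
\P\big(\|Y\|>2\E\|Y\|+C(v\sqrt T+bT)\big)\le e^{-T}.
\]

\section{Main result: a criterion for the order LIL in mixed Lebesgue spaces.}

Define
\[
\eta_k=|\xi|_{\le k},\qquad t_0=\sigma=|\xi|_{2,\Omega},\qquad t_k=|\eta_k|_\Phi\quad(1\le k\le l),
\]
\[
A_k=|t_k|_{>k}\qquad(0\le k\le l). \tag{2.1}
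\]
Thus $A_k$ is a mixed norm of $\xi$ in which $\Omega$ comes after $X_k$. The extreme conditions $A_0<\infty$ and $A_l<\infty$ are the classical ones:
\[
\sigma\in L_{\vec p},\qquad \E\frac{\|\xi\|^2}{\lambda(\|\xi\|)}<\infty. \tag{2.2}
\]

If all $A_k$ are finite, put $R_k=\eta_k/t_k$, with $0/0=0$. For each $k$ with $p_k=2$, define the {\it entropy term}
\[
h_k^2=\E\int_{X_k}\frac{\eta_{k-1}^2}{\lambda(R_{k-1})}\,
\log_+\frac{R_{k-1}}{1\vee R_k}\ d\mu_k,\qquad H_k=|h_k|_{>k}. \tag{2.3}
\]
For $p_k\ne2$, put $h_k=H_k=0$. Finally, let
\[
\Gamma(\xi)=\sum_{k=0}^lA_k+\sum_{k=1}^lH_k,
\]
with $\Gamma(\xi)=\infty$ if some $A_k$ is infinite.

{\bf Theorem 2.1.} {\it The field $\xi$ satisfies the order LIL in $L_{\vec p}$ if and only if it is centered and $\Gamma(\xi)<\infty$. In that case}
\[
c\,\Gamma(\xi)\le\E\|M\|\le C\,\Gamma(\xi), \tag{2.4}
\]
{\it and, for either sign,}
\[
\lim_{m\to\infty}\Big\|\sup_{n\ge m}\frac{\pm S_n}{a_n}-\sqrt2\,\sigma\Big\|=0\quad\text{a.s.} \tag{2.5}
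\]

{\bf Proof.} Steps 1--3 prove sufficiency and Steps 4--5 prove necessity. The main point is to assign each large value of a summand to a level $k$ at which its normalized partial norm ceases to be large.

{\bf Step 1. Lemma 2.1.} {\it Let $Y_n$ be independent random fields in the variables $x_{k+1},\ldots,x_l$, with values in a Banach space $B$. Suppose that $\|Y_n\|_B\le b$ for a non-random function $b$, and put $Z=\sup_N\|Y_1+\cdots+Y_N\|_B$. Then}
\[
\E|Z|_{>k}\le C\,|\E Z+b|_{>k}.
\]

{\bf Proof of Lemma 2.1.} We alternate (I) with Fubini's theorem, a device familiar from Rosenthal inequalities in $L_p$; see \cite[Section 10.2]{LT}. Use downward induction on $k$, the case $k=l$ being trivial. We may assume that the right side is finite. With $p=p_{k+1}$,
\[
\E|Z|_p\le\Big(\int\E Z^p\,d\mu_{k+1}\Big)^{1/p}\le C|\E Z+b|_p.
\]
The field $|Z|_p$ has the same form as $Z$. Indeed, replace $B$ by $L_p(\mu_{k+1};c(B))$, where $c(B)$ is the space of convergent sequences in $B$. Replace $Y_n$ by $(Y_n\one_{m\ge n})_{m\ge1}$, and $b$ by $|b|_p$. The induction hypothesis, applied to $|Z|_p$, completes the proof. $\Box$

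{\bf Step 2. Small summands.} Let $\xi$ be centered with $\Gamma(\xi)<\infty$. Write $\eta_{k,n},R_{k,n}$ for the quantities built from $\xi_n$. By (1.2), at almost every point,
\[
\sum_n\P(R_{k,n}>a_n)\le\E\Phi(R_k)\le1,\qquad 0\le k\le l. \tag{2.6}
\]
Put
\[
M'=\sup_n\frac1{a_n}\Big|\sum_{i\le n}\xi_i\one\{R_{0,i}\le a_i\}\Big|,\qquad
U=\sum_n\frac{|\xi_n|}{a_n}\one\{R_{0,n}>a_n\}.
\]
Then $M\le M'+U$ and $M'\le M+U$. By (1.3) with $p=1$, we have $\E U\le C\sigma$. Hence $\E M'\le C\sigma$, by (II).

Apply Lemma 2.1 with $k=0$, $B=c_0$, $b=\sigma$ and
\[
Y_i=\xi_i\one\{R_{0,i}\le a_i\}\,(a_n^{-1}\one_{n\ge i})_{n\ge1}.
\]
Here $Z=M'$, so $\E\|M'\|\le CA_0$.

{\bf Step 3. Large summands.} Set $R_{l+1,n}=0$. For $1\le k\le l+1$, define
\[
D_{k,n}=\{R_{k,n}\le a_n<R_{k-1,n}\},\qquad
y_{k,n}=\frac{\eta_{k-1,n}}{a_n}\one_{D_{k,n}},\qquad U_k=\sum_ny_{k,n}.
\]
If $R_{0,n}>a_n$, then at least one $D_{k,n}$ occurs. The event $D_{k,n}$ does not involve $x_1,\ldots,x_{k-1}$. Therefore the triangle inequality gives
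\[
\|U\|\le\sum_{k=1}^{l+1}|U_k|_{>k-1}. \tag{2.7}
\]
For the last term, (1.3) and (2.6) give $\E U_{l+1}\le Ct_l=CA_l$.

Now fix $k\le l$ and put $p=p_k$. At a fixed point, let $N_n$ be the number of indices $m\ne n$ with $y_{k,m}\ne0$. It is independent of $y_{k,n}$, and $\E e^{N_n}\le e^{e-1}$ by (2.6). H\"older's inequality gives $U_k^p\le\sum_n(1+N_n)^{p-1}y_{k,n}^p$. Consequently $\E|U_k|_p^p\le CJ_k$, where
\[
J_k=\sum_n\E\int y_{k,n}^p\,d\mu_k
=\E\int\eta_{k-1}^p\,\Sigma_p(1\vee R_k,R_{k-1})\,d\mu_k.
\]

If $p<2$, then (1.3) and (2.6) give $J_k\le C|t_{k-1}|_p^p$. If $p>2$, they give
\[
J_k\le C\,\E\frac{\eta_k^p\,\Phi(1\vee R_k)}{(1\vee R_k)^p}\le Ct_k^p.
\]
If $p=2$, then (1.4) and (2.6) give
\[
J_k+|t_{k-1}|_2^2\asymp h_k^2+|t_{k-1}|_2^2. \tag{2.8}
\]

Since $D_{k,n}\subset\{R_{k,n}\le a_n\}$, we have $|y_{k,n}|_p\le t_k$. Lemma 2.1, with $B=L_p(\mu_k)$ and $Z=|U_k|_p$, now yields
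\[
\E|U_k|_{>k-1}\le C\,|J_k^{1/p}+t_k|_{>k}\le C(A_{k-1}+A_k+H_k).
\]
Together with (2.7) and Step 2, this proves $\E\|M\|\le C\Gamma(\xi)$. Relation (2.5) follows from (II), Fubini's theorem and dominated convergence in $L_{\vec p}$.

{\bf Step 4. Necessity of the moment conditions.} Suppose that $\|M\|<\infty$ a.s. Put $\delta=1/64$ and take any $z$ with $\P(\|M\|>z)\le\delta/2$. By Fubini's theorem and (II), $\xi$ is centered and $M\ge\sqrt2\,\sigma$ for almost all $(x,\omega)$. Hence $A_0\le z$.

Define the non-random functions
\[
m_k=\frac2\delta\,\E\big[\,|M|_{\le k}\,\one\{\|M\|\le z\}\big].
\]
The inequalities of Minkowski and Markov show that
\[
|m_k|_{>k}\le2z/\delta,\qquad \P(|M|_{\le k}>m_k)\le\delta. \tag{2.9}
\]
Since $|\xi_n|\le2a_nM$, we get $\P(\sup_n\eta_{k,n}/a_n>2m_k)\le\delta$. By independence,
\[
\sum_n\P(\eta_k>2m_ka_n)\le-\log(1-\delta)\le1.
\]
Where $m_k=0$, this forces $\eta_k=0$ a.s. Elsewhere (1.2) gives $\E\Phi(\eta_k/(2m_k))\le2$. Thus
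\[
|\eta_k|_\Phi\le4m_k, \tag{2.10}
\]
and $A_k\le Cz$ for every $k$.

{\bf Step 5. Necessity of the entropy conditions.} Let $p_k=2$. All the $A_j$ are now finite, so the $y_{k,n}$ are defined and (2.6), (2.8) hold. Put $V=\sup_ny_{k,n}$. Then $V\le2|M|_{\le k-1}$, so $\P(|V|_2>2m_k)\le\delta$.

Let $(e_n)$ be the unit vectors of $c_0$. The variable $|V|_2$ is the supremum of the norms of the partial sums of the independent vectors $y_{k,n}e_n\in L_2(\mu_k;c_0)$. These vectors have norm at most $t_k\le4m_k$. Hence (I) gives $\E|V|_2^2\le Cm_k^2$.

At a fixed point and for $s>0$, the sum $\pi=\sum_n\P(y_{k,n}>s)$ is at most $1$, by (2.6). Therefore $\P(V>s)\ge1-e^{-\pi}\ge\pi/2$. Integration gives
\[
J_k\le2\,\E|V|_2^2\le Cm_k^2.
\]
By (2.8) and (2.9), $H_k\le C(z+A_{k-1})\le Cz$. Thus $\Gamma(\xi)\le Cz<\infty$. The choice $z=2\E\|M\|/\delta$ gives the lower bound in (2.4). $\Box$

\section{The role of the order of the exponents.}

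Some of the conditions $A_k<\infty$ follow from the others.

{\bf Theorem 3.1.} {\it Put $p_{l+1}=1$. A centered field satisfies the order LIL if and only if the following three conditions hold:}

(a) {\it $\sigma\in L_{\vec p}$;}

(b) {\it $A_k<\infty$ for each $k\in\{1,\ldots,l\}$ with $p_k\ge2>p_{k+1}$;}

(c) {\it $H_k<\infty$ for each $k$ with $p_k=2$.}

{\bf Proof.} We claim that
\[
A_k\le CA_{k-1}\quad(p_k<2),\qquad A_{k-1}\le CA_k\quad(p_k\ge2,\ k\ge2).
\]
By iteration, (a) and (b) then make all the $A_k$ finite, and Theorem 2.1 applies.

The claim involves only $|\xi|$. By monotone approximation we may assume that $|\xi|$ is bounded and supported by a product of sets of finite measure. Fix $x_{k+1},\ldots,x_l$, and put $p=p_k$ and $s=|t_{k-1}|_p$. The case $s=0$ is trivial. Otherwise $d\rho=(t_{k-1}/s)^pd\mu_k$ is a probability measure, and
\[
(\eta_k/s)^p=\int R_{k-1}^p\,d\rho.
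\]

If $p<2$, the function $\Phi(y^{1/p})\asymp y^{2/p}/\lambda(y)$ is comparable to a convex function. Jensen's inequality and (2.6) give $\E\Phi(\eta_k/s)\le C$, so $t_k\le Cs$.

If $p\ge2$, this function increases and its ratio to $y$ does not increase. It is therefore comparable to a concave function. For $k\ge2$ we have $\E\Phi(R_{k-1})=1$ at $\rho$-almost every point. Jensen's inequality gives $\E\Phi(\eta_k/s)\ge c$, so $t_k\ge cs$. In both cases it remains to apply $|\cdot|_{>k}$. $\Box$

For $l=1$ and $p_1=2$ we have $A_1\le A_0$. Replacing $R_1$ by $\|\xi\|$ changes the logarithm in (2.3) by a bounded amount. So {\it a centered field satisfies the order LIL in $L_2(\mu)$ if and only if}
\[
\E\|\xi\|^2<\infty\quad\text{and}\quad
\E\int\frac{\xi^2}{\lambda(|\xi|/\sigma)}\,\log_+\frac{|\xi|}{\sigma\,(1\vee\|\xi\|)}\,d\mu<\infty. \tag{3.1}
\]

{\bf Theorem 3.2.} {\it Let all the spaces $L_{p_k}(\mu_k)$ be infinite-dimensional. Conditions (2.2) imply the order LIL for every centered field if and only if, for some $j\in\{0,\ldots,l\}$,}
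\[
p_1,\ldots,p_j<2<p_{j+1},\ldots,p_l. \tag{3.2}
\]
{\it If (3.2) fails, there is a symmetric field with $\|\xi\|=1$ and $\sigma\in L_{\vec p}$ such that}
\[
\sup_n\|S_n\|/a_n<\infty\quad\text{and}\quad\|M\|=\infty\qquad\text{a.s.}
\]

{\bf Proof.} Under (3.2), Theorem 3.1 involves at most $A_0$ and $A_l$.

If (3.2) fails, then $p_k=2$ for some $k$, or $p_k>2>p_{k+1}$ for some $k<l$. Choose disjoint non-negative functions of norm one in the factors concerned, and one non-negative function of norm one in each other factor. Their products span a sublattice isometric to $\ell_2$ or to $\ell_{p_{k+1}}(\ell_{p_k})$, respectively. Since $\{\|M\|<\infty\}$ is a tail event, the next two examples complete the proof. In both, $\varepsilon$ is an independent random sign.

{\bf Example 3.1.} In $\ell_2$, let $\xi=\varepsilon e_\nu$, where $\P(\nu=j)=\pi_j$. Then $\sigma(j)=\sqrt{\pi_j}$ and $\E\|S_n\|^2=n$. The LIL in norm holds by (III). By (3.1), the order LIL holds exactly when
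\[
\sum_j\frac{\pi_j\log(1/\pi_j)}{\lambda(1/\pi_j)}<\infty.
\]
Apart from the iterated logarithm, this is the Shannon entropy of $\nu$. The series diverges for $\pi_j=c/(j\log^2(j+1))$.

{\bf Example 3.2.} Let $1\le s<2<r$, and consider arrays $f(i,j)$ with $\vec p=(r,s)$. Let $\P(\nu=j)=\pi_j=cj^{-2/s}$. Given $\nu=j$, let $\kappa$ be uniform on $\{1,\ldots,2^j\}$. Put $\xi=\varepsilon e_{(\kappa,\nu)}$. Then
\[
g_j:=|\sigma(\cdot,j)|_r=\sqrt{\pi_j}\;2^{-j(1/2-1/r)},
\]
so $\sigma\in\ell_s(\ell_r)$. However, $\eta_1(j)=\one\{\nu=j\}$ and $t_1(j)=1/a(1/\pi_j)$. Therefore
\[
A_1^s\asymp\sum_jj^{-1}\lambda(j)^{-s/2}=\infty,
\]
and the order LIL fails.

Rosenthal's inequality for real centered i.i.d.\ variables states that
\[
\E|\zeta_1+\cdots+\zeta_n|^r\le C\big(n\E|\zeta_1|^r+(n\E\zeta_1^2)^{r/2}\big).
\]
It gives $\E|S_n(\cdot,j)|_r^r\le C(n\pi_j+n^{r/2}g_j^r)$. The entries of $S_n$ are integers, so also $\E|S_n(\cdot,j)|_r^s\le\E|S_n(\cdot,j)|_2^2=n\pi_j$. Hence
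\[
\E\|S_n\|^s\le C\sum_{j\le n^{s/2}}\big((n\pi_j)^{s/r}+n^{s/2}g_j^s\big)+\sum_{j>n^{s/2}}n\pi_j\le Cn^{s/2}.
\]
The LIL in norm follows from (III). $\Box$

{\bf Remark 3.1.} The same field does satisfy the order LIL if the $\ell_s$ norm in $j$ is taken before the $\ell_r$ norm in $i$. Indeed, (2.2) persists by Minkowski's inequality, and (3.2) now holds.

\section{Exact exponential bounds in the order LIL.}

We use the scale of tails considered in \cite{OS}: for some $\beta>0$, $\gamma\in\mathbb R$ and $c_*>0$,
\[
\P(\|\xi\|>u)\le\exp(-c_*u^\beta\log^\gamma u)\quad\text{for all large }u. \tag{4.1}
\]
In this section the constants may also depend on these parameters and on the law of $\xi$. Put
\[
q=\min(2,p_1,\ldots,p_l),\qquad\theta=2/q-1\in[0,1],
\]
\[
\Psi(u)=\begin{cases}
u^\beta\log^\gamma u,&\beta<2;\ \text{ or }\beta=2,\ \theta=0,\ \gamma\le0,\\
u^2(\log u)^{\gamma-\theta}\log\log u,&\beta=2,\ \theta>0,\ \gamma<\theta,\\
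u^2(\log\log u)^{1-\theta},&\beta=2,\ \gamma=\theta>0,\\
u^2\log\log u,&\beta>2;\ \text{ or }\beta=2,\ \gamma>\theta.
\end{cases} \tag{4.2}
\]

{\bf Theorem 4.1.} {\it If $\xi$ is centered, $\Gamma(\xi)<\infty$ and (4.1) holds, then}
\[
Q^*(u)\le\exp(-c\Psi(u))\quad\text{for all large }u. \tag{4.3}
\]
{\it If all the spaces $L_{p_k}(\mu_k)$ are infinite-dimensional, then for every $\beta>0$ and $\gamma\in\mathbb R$ some symmetric field satisfies these assumptions and}
\[
Q^*(u)\ge\exp(-C\Psi(u))\quad\text{for all large }u. \tag{4.4}
\]

For $\beta<2$ and $\gamma=0$, (4.3) can also be deduced from (2.4) and Talagrand's Orlicz norm inequalities \cite[Theorem 6.21]{LT}. The geometry of the space shows itself in the two middle lines of (4.2).

{\bf Proof.} Put $\phi(s)=s^{1/\beta}\log^{-\gamma/\beta}(e+s)$. For $\theta>0$, put $G(T)=\sum_{1\le j\le\log T}j^{-\gamma/\theta}$. Define
\[
W(T)=\begin{cases}
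\phi(T)&\text{in the first line of (4.2)},\\
\sqrt{T\,G(T)^\theta/\lambda(T)}&\text{in the two middle lines},\\
\sqrt{T/\lambda(T)}&\text{in the last line}.
\end{cases}
\]
In every case $\Psi(W(T))\asymp T$ and $W(T)\ge c\sqrt{T/\lambda(T)}$. Multiplying the argument of $\Psi$ or $W$ by a constant changes its value by a bounded factor. So (4.3) and (4.4) follow if we prove, respectively, that for large integers $T$
\[
Q^*(CW(T))\le2e^{-T},\qquad Q^*(cW(T))\ge e^{-CT}. \tag{4.5}
\]

{\bf A. Reductions and truncation.} Let $\widetilde M$ correspond to the difference of two independent copies of $\xi$, and let $m$ be a median of $\|M\|$. Then $Q^*(u+m)\le2\P(\|\widetilde M\|>u)$. The difference satisfies the order LIL and (4.1) with another constant. We may therefore assume that $\xi$ is symmetric. If $\beta>2$, we replace $(\beta,\gamma)$ by $(2,2)$, which leaves $\Psi$ unchanged.

Put
\[
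s_i=\max\big(1,\ \tfrac14c_*\|\xi_i\|^\beta\log^\gamma(e+\|\xi_i\|)\big).
\]
Then $\E e^{3s_i}<\infty$ and $\|\xi_i\|\le C\phi(s_i)$. Define the random set
\[
I=\{1,\ldots,T\}\cup\{i>T:\ \|\xi_i\|>a_i/a_T\}.
\]
By independence, (1.2), and the bound $\Phi(a_Ty)\le T(1\vee y^2)$,
\[
\E\exp\sum_{i\in I}s_i\le(\E e^{s_1})^T\exp\Big(\E\big[e^{s_1}\Phi(a_T\|\xi_1\|)\big]\Big)\le e^{CT}.
\]
Thus, outside an event of probability at most $e^{-T}$,
\[
\sum_{i\in I}s_i\le CT. \tag{4.6}
\]
We have $M\le M_1+M_2$, where $M_1$ is formed from the summands with $i\notin I$, and $M_2$ from those with $i\in I$.

{\bf B. Estimate of $M_1$.} Restrict the supremum to $n\le N$. Then $\|M_1\|$ is the norm in $L_{\vec p}(\ell_\infty^N)$ of the sum $Y$ of the independent symmetric vectors
\[
\xi_i\one\{i\notin I\}\,(a_n^{-1}\one_{n\ge i})_{n\le N}.
\]
Their norms are at most $1/a_T$. Reversing the signs of the $\xi_i$ with $i\in I$ preserves the joint law, so $\E\|Y\|\le\E\|M\|$. This is finite by Theorem 2.1.

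By duality of mixed norms \cite{BP}, a functional $F$ of norm at most one is given by functions $g_n$ such that $\sum_n|g_n|$ lies in the unit ball of the mixed space with the conjugate exponents. The coordinates $n\le T$ of $Y$ vanish. Hence, with $\mu$ the product measure,
\[
|F(Y)|_{2,\Omega}\le\int\sum_{T<n\le N}|g_n|\,\frac{\sigma\sqrt n}{a_n}\,d\mu\le\frac{\|\sigma\|}{\sqrt{\lambda(T)}}.
\]
Apply (IV) and let $N\to\infty$. Since $T/a_T=\sqrt{T/\lambda(T)}$, we obtain
\[
\P\big(\|M_1\|>C\sqrt{T/\lambda(T)}\big)\le e^{-T}.
\]

{\bf C. Estimate of $M_2$.} We show that, for any set $I$, the inequality $\sum_{i\in I}s_i\le T$ implies $\|M_2\|\le CW(T)$. Applied with $CT$ in place of $T$, and combined with (4.6) and part B, this proves the upper bound in (4.5).

First let $\beta<2$. Choose $\alpha$ with $1/2<\alpha<\min(1,1/\beta)$. Then $\phi(s)\le C\phi(T)(s/T)^\alpha$ for $1\le s\le T$. By H\"older's inequality,
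\[
\|M_2\|\le C\phi(T)\sum_{i\in I}\frac{(s_i/T)^\alpha}{\sqrt i}
\le C\phi(T)\Big(\sum_{i\ge1}i^{-1/(2-2\alpha)}\Big)^{1-\alpha}\le C\phi(T).
\]

Now let $\beta=2$. For $k\ge0$, put
\[
I_k=I\cap[2^k,2^{k+1}),\qquad T_k=\sum_{i\in I_k}s_i,\qquad Z_k=\frac1{a(2^k)}\sum_{i\in I_k}|\xi_i|.
\]
Summing a geometric series gives $M_2\le4\sup_kZ_k$. All the exponents are at least $q$, so the triangle inequality in $L_{\vec p/q}$ gives
\[
\|M_2\|\le4\Big(\sum_k\|Z_k\|^q\Big)^{1/q}. \tag{4.7}
\]
We have two estimates:
\[
\|Z_k\|\le\frac{CT_k}{a(2^k)},\qquad
\|Z_k\|^2\le\frac{CT_k}{\lambda(2^k)}\log^{-\gamma}(e+T_k2^{-k}). \tag{4.8}
\]
The first holds because $\phi(s)\le Cs$ for $s\ge1$. For the second, $\phi$ is comparable on $[0,\infty)$ to a concave function vanishing at $0$. Jensen's inequality over the $2^k$ indices of the block gives $\sum_{i\in I_k}\phi(s_i)\le C2^k\phi(T_k2^{-k})$.

Let $K=\lfloor\log_2T\rfloor$. By the first estimate, the blocks $k>K$ contribute at most $CT/a_T$ to (4.7). For $k\le K$, put $j=K+1-k$. Then $2^{j-1}\le T2^{-k}<2^j$, $\lambda(2^k)\asymp\log(K+3-j)$ and $\lambda(T)\le Cj\lambda(2^k)$.

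If $T_k\le T2^{-j/2}$, the second estimate gives
\[
\|Z_k\|\le C\sqrt{T/\lambda(T)}\;2^{-j/4}j^{(1+|\gamma|)/2}.
\]
These blocks contribute at most $C\sqrt{T/\lambda(T)}$ in total. For the remaining blocks, $\log(e+T_k2^{-k})\asymp j$, and so
\[
\|Z_k\|^2\le CT_kw_j,\qquad w_j=\frac{j^{-\gamma}}{\log(K+3-j)},\quad1\le j\le K+1.
\]
Since $\sum T_k\le T$ and $2/q=1+\theta$, H\"older's inequality bounds their contribution by $C(T|w|_{1/\theta})^{1/2}$. Here $|w|_{1/\theta}$ is the norm in $\ell_{1/\theta}$, with $1/0=\infty$.

Treating $j\le K/2$ and $j>K/2$ separately, we find
\[
|w|_{1/\theta}\le C\,\frac{G(T)^\theta+K^{\theta-\gamma}}{\log K}\le C\,\frac{G(T)^\theta}{\lambda(T)}\qquad(\theta>0),
\]
\[
|w|_\infty\le C\max\big(1/\log K,\ K^{-\gamma}\big).
\]
The function $G$ is bounded when $\gamma>\theta>0$. Thus $T|w|_{1/\theta}\le CW(T)^2$ in every case, and (4.3) is proved.

{\bf D. Lower bounds.} For the first and last lines of (4.2), take $\xi=\zeta f$ with $\|f\|=1$ and $\zeta$ real and symmetric. In the first line, let $\P(|\zeta|>u)=\exp(-u^\beta\log^\gamma u)$ for large $u$, and use $\|M\|\ge|\zeta_1|$. In the last line, let $\zeta$ be a random sign. Then $\|M\|\ge T/a_T$ with probability at least $2^{-T}$.

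In the middle lines, $q<2$ is one of the exponents. As in Theorem 3.2, it suffices to work in $\ell_q$. Put
\[
\xi=\varepsilon\,2^\nu e_\nu,\qquad\P(\nu=j)=c\exp(-4^jj^\gamma),\quad j\ge1.
\]
Then (4.1) holds with $\beta=2$. Also $\sigma\in\ell_q$, so the order LIL holds by Theorem 3.1.

Let $K=\lfloor\frac14\log_2T\rfloor$ and $G_0=\sum_{j\le K}j^{-\gamma/\theta}\asymp G(T)$. For $1\le j\le K$, define
\[
b_j=Tj^{-\gamma/\theta}/G_0,\qquad n_j=\lceil b_j4^{-j}j^{-\gamma}\rceil,\qquad N_j=n_j+\cdots+n_K,
\]
and put $N_{K+1}=0$. Since $4^j\le\sqrt T$, all the numbers $b_j4^{-j}j^{-\gamma}$ exceed $1$ for large $T$. It follows that $n_{j+m}/n_j\le C4^{-m}(1+m)^C$, and hence $N_j\le Cn_j\le CT$.

Consider the event that $\xi_i=2^je_j$ whenever $N_{j+1}<i\le N_j$ and $1\le j\le K$. Its probability is at least
\[
\exp\Big(-C\sum_{j\le K}n_j4^jj^\gamma\Big)\ge e^{-CT}.
\]
On this event,
\[
M(j)^2\ge\frac{4^jn_j^2}{N_j\lambda(N_j)}\ge\frac{c\,b_jj^{-\gamma}}{\lambda(T)},\qquad j\le K.
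\]
Since $(\gamma/\theta+\gamma)q/2=\gamma/\theta$, summation gives
\[
\|M\|^2\ge\frac{cT}{\lambda(T)}\,G_0^{2/q-1}\ge cW(T)^2.
\]
This is the lower bound in (4.5). $\Box$

{\bf Example 4.1.} In $\ell_1$, consider centered fields with $\sigma\in\ell_1$ and a subgaussian norm. The best bound valid for all of them has the form
\[
Q^*(u)\le\exp\Big(-c\,\frac{u^2\log\log u}{\log u}\Big).
\]
Thus $\|M\|$ need not be subgaussian. Part D shows the reason: about $\log u$ coordinates can become large at different times, and $\|M\|$ adds up their contributions.

\section{Concluding remarks.}

{\bf A. The supremum at an intermediate place.}

Let $\xi(x)$ take values in a Banach space $B$. Put
\[
M(x)=\sup_n\|S_n(x)\|_B/a_n,\qquad\eta_0=\|\xi\|_B,\qquad t_0=\max(\E M,|\eta_0|_\Phi),
\]
and define the other quantities from $\eta_0$ as before. Then again $\|M\|<\infty$ a.s.\ if and only if $\Gamma(\xi)<\infty$.

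Indeed, Steps 2, 3 and 5 of Section 2 apply with $t_0$ in place of $\sigma$. In Step 4, only the bound on $A_0$ needs a new argument. By (2.10), $\tau=|\eta_0|_\Phi\le4m_0$. Form $M'$ and $U$ by truncation at the levels $\tau a_i$. Then $\E U\le C\tau$, so $\P(M'>Cm_0)\le2\delta$. By (I), $\E M'\le Cm_0$. Thus $t_0\le Cm_0$ and $A_0\le Cz$.

The choice $B=L_{(p_1,\ldots,p_j)}$ places $\sup_n$ after the first $j$ integrations. This version is less explicit, since $t_0$ contains the mean of the ordinary maximal function in $B$.

{\bf B. Larger normings.}

The normings $\sqrt n\,\lambda(n)^r$, $r>1/2$, also used in \cite{OS}, do not remove the obstruction at the exponent $2$. In Example 3.1, take $\pi_j=c/(j\log^{3/2}(j+1))$. Let $\tau_j$ be the first $n$ with $\xi_n(j)\ne0$, and put
\[
Z=\Big\|\sup_n\frac{|\xi_n|}{\sqrt n\,\lambda(n)^r}\Big\|.
\]
Since $\P(\tau_j=n)\ge c\pi_j$ for $n\le1/\pi_j$,
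\[
\E Z^2=\sum_j\E\frac1{\tau_j\lambda(\tau_j)^{2r}}\ge c\sum_j\frac{\pi_j\log(1/\pi_j)}{\lambda(1/\pi_j)^{2r}}=\infty.
\]
By (I) in $\ell_2(c_0)$ and the zero-one law, $Z=\infty$ a.s. So for this bounded symmetric vector, $\sup_n|S_n|/(\sqrt n\,\lambda(n)^r)$ lies outside $\ell_2$ a.s., for every $r\ge1/2$.

\end{document}
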